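# A One-Point Proof of the Error Bound for Hierarchical Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical regularization improves the fit of a noisy time series by pulling its parameters towards those of its parent. Paria, Sen, Ahmed and Das (2021) quantify this gain for a two-level linear model, using an auxiliary regression problem, a spectral perturbation estimate, and the bias-variance formula for ridge regression. In this paper, we prove their theorem by evaluating the training objective at one point: the estimated parent plus the true parent-to-child offset. The proof is self-contained, uses no matrix inverses or eigenvalues, and lowers one of the constants from 6 to 3. It also bypasses an intermediate bound in the original argument, which we show to be false as stated.

## 1 Introduction

Many forecasting problems involve time series that are aggregated along a tree, such as the sales of individual products and of their categories. An average of $L$ independent noise terms has $1/L$ of the variance of each, so a parent node is easier to estimate than its children. When the children resemble their parent, shrinking them towards it should pass on some of this accuracy.

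The HiReD model of Paria et al. (2021) is built on this idea. Their main theorem bounds the error at a leaf by a quantity that moves from order $\sigma^2K/T$ to order $\sigma^2K/(TL)$ as the leaf parameters approach those of the root. Here $\sigma^2$ is the noise variance, $K$ is the number of basis series, and $T$ is their length.

The original proof first introduces a second ridge estimator, centered at the unknown true root parameter. It compares the two estimators through their closed forms and an eigendecomposition. It then bounds the second estimator using a corollary derived from the spectral bias-variance formula of Hsu et al. (2012).

**Problem Statement:** We ask for a proof that 1) keeps the estimator, the regularization weight and the assumptions, 2) loses nothing in the constants, and 3) needs no prior result on the risk of ridge regression.

Our proof rests on one observation. After a constant is removed, the leaf objective is still a nonnegative quadratic, so its value at any point bounds the squared distance from that point to the minimizer. At a suitable point this value can be read off directly. This single inequality replaces the second estimator, the closed forms, the eigendecomposition and the bias-variance analysis.

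## 2 Related Work on Shrinkage Towards an Estimated Center

The closest work is Paria et al. (2021), and we know of no other published proof of their theorem. Related estimators appear in other areas. Cheng et al. (2021) analyze ridge regression centered at a pooled fit in federated learning, and compute its bias and variance in a high-dimensional limit. Shabanzadeh et al. (2026) study ridge regression centered at an estimate from an independent source task. Both work with the explicit ridge solution, which we avoid.

The ingredients of our argument are known. Ridge regression is least squares on augmented data (Theil & Goldberger, 1961; Marquardt, 1970), and the identity in Eq. (6) below is Pythagoras' theorem for that problem. It is the quadratic case of the growth of a strongly convex objective around its minimizer, a standard tool in risk analysis (see van der Laan, 2026). Evaluating a second-stage objective at the true offset is also a known device for two-step $\ell_1$ transfer estimators (Li et al., 2020; He et al., 2024, Appendix A.2). Our contribution is to apply these ideas to the objective with projected responses. Its nonnegativity leaves no inner product between noise and estimation error to control, and the theorem follows at once.

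## 3 Problem Setting

We work in the model of Paria et al. (2021, Section 5). A root, indexed by $0$, has a set $\mathcal L(0)$ of $L$ children. For a fixed basis matrix $B\in\mathbb R^{T\times K}$, the leaf series are

$$y_n=B\theta_n+w_n,\qquad n\in\mathcal L(0),$$

where the $w_n\sim\mathcal N(0,\sigma^2I)$ are independent. The root series is the mean of the leaf series, so that

$$y_0=B\theta_0+w_0,\qquad w_0=\frac1L\sum_{n\in\mathcal L(0)}w_n .$$

Let $\Sigma=B^\top B/T$, and let $B_i$ be the $i$th row of $B$. Errors are measured by $\|u\|_\Sigma^2=u^\top\Sigma u=\|Bu\|_2^2/T$. As in the original theorem and its proof, $B$ is given. Recovering it from a dictionary is the subject of a separate lemma of that paper.

**Estimators.** The unregularized leaf estimate and the root estimate are

$$\widetilde\theta_n\in\arg\min_\theta\|y_n-B\theta\|_2^2,\qquad \widehat\theta_0\in\arg\min_\theta\|y_0-B\theta\|_2^2. \tag{1}$$

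If $B$ is rank deficient, any minimizers may be chosen. The regularized leaf estimate is

$$\widehat\theta_n=\arg\min_\theta\ \frac1T\|y_n-B\theta\|_2^2+\lambda\|\theta-\widehat\theta_0\|_2^2. \tag{2}$$

## 4 Error Bounds for Hierarchical Regularization

The following is Theorem 1 of Paria et al. (2021), with their coefficient 6 in the last term improved to 3. The complete proof is Appendix A.1.

**Theorem 1.** *Let $\sigma,r,\beta>0$. Assume that $\|B_i\|_2\le r$ for every $i$, and let $n$ be a leaf with $\|\theta_n-\theta_0\|_2\le\beta$. If $\lambda=\frac{\sigma^2K}{T\beta^2}$, then*

$$\mathbb E\|\widetilde\theta_n-\theta_n\|_\Sigma^2\le\frac{\sigma^2K}{T},\qquad
\mathbb E\|\widehat\theta_n-\theta_n\|_\Sigma^2\le 3\,\frac{\sigma^2K}{T}\,\frac{1}{1+\frac{\sigma^2K}{Tr^2\beta^2}}+3\,\frac{\sigma^2K}{TL}. \tag{3}$$

The two terms of the second bound come from the two sides of the comparison point

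$$\theta^\circ=\widehat\theta_0+(\theta_n-\theta_0).$$

This point misses $\theta_n$ by exactly the root's estimation error, which accounts for the last term. Its residual is pure noise and its penalty is at most $\lambda\beta^2$. It therefore lies close to the minimizer $\widehat\theta_n$, which accounts for the first term.

The proof uses only the means and covariances of the noise. Appendix A.2 records two optional refinements, and Appendix A.3 gives the counterexample to the intermediate bound in the original argument. Theorem 1 depends on neither appendix.

## 5 Conclusion

We derived the error bound for hierarchical regularization from the value of a nonnegative quadratic at one point. The argument confirms the theorem of Paria et al. (2021) in full, with a smaller constant and without spectral analysis.

## A Theory

### A.1 Proof of Theorem 1 - Comparison at One Point

Write $s=\sigma^2K/T=\lambda\beta^2$, and let $P$ be the orthogonal projection onto the column space of $B$.

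**Step I:** A centered random vector $z$ with covariance $c\sigma^2I$ satisfies

$$\frac1T\,\mathbb E\|Pz\|_2^2=\frac{c\sigma^2}{T}\operatorname{tr}P\le cs. \tag{4}$$

For $z=w_n$, $w_0$ and $w_n-w_0$, we have $c=1$, $1/L$ and $1-1/L$ respectively. The least squares fits in Eq. (1) are projections, so $B(\widetilde\theta_n-\theta_n)=Pw_n$ and $B(\widehat\theta_0-\theta_0)=Pw_0$. Hence

$$\mathbb E\|\widetilde\theta_n-\theta_n\|_\Sigma^2\le s,\qquad \mathbb E\|\widehat\theta_0-\theta_0\|_\Sigma^2\le s/L, \tag{5}$$

which includes the first claim.

**Step II:** Replacing $y_n$ by $Py_n$ changes the objective in Eq. (2) by a term that does not depend on $\theta$. So $\widehat\theta_n$ minimizes the quadratic

$$F(\theta)=\frac1T\|Py_n-B\theta\|_2^2+\lambda\|\theta-\widehat\theta_0\|_2^2 .$$

The expansion of $F$ around its minimizer has no linear term. Thus, for every $u$,

$$F(\widehat\theta_n+u)=F(\widehat\theta_n)+\|u\|_\Sigma^2+\lambda\|u\|_2^2\ \ge\ \Big(1+\frac{\lambda}{r^2}\Big)\|u\|_\Sigma^2, \tag{6}$$

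because $F\ge0$ and $\|u\|_\Sigma^2=\frac1T\sum_i\langle B_i,u\rangle^2\le r^2\|u\|_2^2$.

Take $u=\theta^\circ-\widehat\theta_n$, where $\theta^\circ=\widehat\theta_0+\theta_n-\theta_0$. Since $Py_n=B\theta_n+Pw_n$ and $B\theta^\circ=B\theta_n+Pw_0$, Eqs. (6) and (4) give

$$\Big(1+\frac{\lambda}{r^2}\Big)\mathbb E\|\widehat\theta_n-\theta^\circ\|_\Sigma^2\le\mathbb EF(\theta^\circ)=\frac1T\,\mathbb E\|P(w_n-w_0)\|_2^2+\lambda\|\theta_n-\theta_0\|_2^2\le2s. \tag{7}$$

**Step III:** We have $\widehat\theta_n-\theta_n=a+b$, with $a=\widehat\theta_n-\theta^\circ$ and $b=\widehat\theta_0-\theta_0$. Also $\|a+b\|_\Sigma^2\le\frac32\|a\|_\Sigma^2+3\|b\|_\Sigma^2$, since the right side exceeds the left by $\frac12\|a-2b\|_\Sigma^2$. By Eqs. (7) and (5),

$$\mathbb E\|\widehat\theta_n-\theta_n\|_\Sigma^2\le\frac{3s}{1+\lambda/r^2}+\frac{3s}{L},$$

which is the second claim. $\qquad\blacksquare$

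### A.2 Two Refinements

**Smaller constants.** The vector $a$ of Step III is the unique minimizer of

$$u\mapsto F(\theta^\circ+u)=\frac1T\|P(w_n-w_0)-Bu\|_2^2+\lambda\|\theta_n-\theta_0+u\|_2^2,$$

so it is a function of $w_n-w_0$ alone. The jointly Gaussian vectors $w_n-w_0$ and $w_0$ are uncorrelated, hence independent. As $Bb=Pw_0$ is centered, $\mathbb E[a^\top\Sigma b]=0$. (Das et al. (2022, Appendix B.1.2) use a similar cancellation in a different hierarchical model.) Eqs. (7) and (5) then give

$$\mathbb E\|\widehat\theta_n-\theta_n\|_\Sigma^2\le\frac{2s}{1+\lambda/r^2}+\frac sL .$$

**Arbitrary dependence between root and leaf.** Eq. (3) also holds outside the model of Section 3, for any centered $w_0$ with covariance $\sigma^2I/L$, however it depends on $w_n$.

To see this, let $\theta'$ solve Eq. (2) with $\theta_0$ in place of $\widehat\theta_0$. Step II for this objective, with comparison point $\theta_n$, gives $\mathbb E\|\theta'-\theta_n\|_\Sigma^2\le2s/(1+\lambda/r^2)$. Put $b=\widehat\theta_n-\theta'$. Subtracting the two first-order conditions gives $\widehat\theta_0-\theta_0=b+\Sigma b/\lambda$, and so

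$$\|\widehat\theta_0-\theta_0\|_\Sigma^2=\|b\|_\Sigma^2+\frac2\lambda\|\Sigma b\|_2^2+\frac1{\lambda^2}\|\Sigma b\|_\Sigma^2\ge\|b\|_\Sigma^2 .$$

Step III now applies with this $b$ and $a=\theta'-\theta_n$.

### A.3 Review of the Ridge Bound in the Original Proof

Let $y=B\psi+w$, where $w\sim\mathcal N(0,\sigma^2I)$, $\|\psi\|_2\le\beta$ and $\|B_i\|_2\le r$. Let $\widehat\psi$ minimize $\frac1T\|y-Bu\|_2^2+\lambda\|u\|_2^2$ over $u$, with $\lambda$ as in Theorem 1. The corollary in Appendix A.4 of Paria et al. (2021), which their proof applies to $\psi=\theta_n-\theta_0$, asserts that

$$\mathbb E\|\widehat\psi-\psi\|_\Sigma^2\le\frac{s}{1+\lambda/r^2}. \tag{8}$$

Its derivation replaces each eigenvalue $\mu$ of $\Sigma$ by $\operatorname{tr}\Sigma$ in the bias weight $\mu\lambda^2/(\mu+\lambda)^2$. This weight is decreasing for $\mu>\lambda$, and Eq. (8) can indeed fail.

Take $T=K=4$, $\sigma=\beta=1$, $\psi=(1,0,0,0)^\top$, $B=\operatorname{diag}(2,14,14,14)$ and $r=14$. Then $\lambda=s=1$, and the right side of Eq. (8) is $196/197$. The matrix $\Sigma$ is diagonal with entries $\mu_j=1,49,49,49$, and minimizing coordinatewise gives

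$$\widehat\psi_j-\psi_j=\frac{\sqrt{\mu_j}\,w_j/2-\psi_j}{\mu_j+1},$$

where $w_j$ here denotes the $j$th coordinate of $w$. Therefore

$$\mathbb E\|\widehat\psi-\psi\|_\Sigma^2=\sum_{j=1}^4\frac{\mu_j(\mu_j/4+\psi_j^2)}{(\mu_j+1)^2}=\frac5{16}+\frac34\Big(\frac{49}{50}\Big)^2=1.0328>\frac{196}{197}.$$

The example refutes only Eq. (8). The bias-variance formula of Hsu et al. (2012) is unaffected, and the theorem of Paria et al. (2021) holds by Appendix A.1.
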